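# The Resolution of Unfolded Spectral Embedding for Concept Drift in a Smooth Latent Manifold Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ features be independent random functions of Matérn type, with smoothness $s>\max(1,d/2)$, on a closed $d$-dimensional manifold. Suppose the latent distribution in each time window is spread over the manifold. We prove that, with high probability, for every $D$ between a constant and $n$, the $D$-dimensional unfolded adjacency spectral embedding of the covariance matrices moves under every drift of Wasserstein size greater than $C(nD)^{-1/d}$. This order is sharp, and no continuous summary made of $nD$ numbers improves on it. When the covariance matrices are observed with error, the bound holds with an additional term.

**Contents.** 1. Introduction; 2. Framing the Problem; 3. Toy Model; 4. Theory; 5. Conclusion; References; 6. Appendix

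## 1. Introduction

This paper is about how much concept drift can be seen in a spectral embedding. E. Nwobodo [1] proposed treating the $n$ features of a data set as the nodes of a network, weighting the edges by covariance, and applying unfolded adjacency spectral embedding (UASE) [2] to the networks from successive time windows. The attraction is stability [3]: when nothing changes, the embedded features stay where they are. A drift detector also needs the converse. If the embedded features stay where they are, how much can the distribution of the data have changed?

We answer this in a version of the latent manifold model [4] to which [1] appeals. The features are independent random functions of Matérn type, with smoothness $s>\max(1,d/2)$, on a closed $d$-dimensional manifold. Drift is a change in the distribution of the latent point, and this distribution is assumed to remain spread over the manifold. For exact covariances, and any embedding dimension $D$ between a constant and $n$, the largest drift that UASE can miss has Wasserstein size of order

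$$(nD)^{-1/d}.$$

The embedding of a window consists of $nD$ numbers. No continuous summary of that size has a better order, even one designed with knowledge of the manifold and the features. Taking $D=n$ also settles, for this model and this worst-case criterion, the question left open in [1] of which discrepancy to put on the edges. No continuous edge weight, however it is then transformed, improves on covariance by more than a constant factor.

We first discuss the difficulties and earlier work (Section 1), then describe the method (Section 2) and illustrate the mechanism on a circle (Section 3). The results are stated in Section 4 and proved in the appendix.

### 1.1 Why is the converse difficult?

- Information is discarded twice. A covariance network keeps only second moments, and UASE keeps only $D$ directions of that network, chosen by the data.
- Products of smooth functions can be highly redundant. The products of the first $n$ Laplace eigenfunctions lie close to a space of dimension only slightly larger than $n$ [5]. Having $n^2$ edges therefore need not help.
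- The covariance matrices have no fixed rank, need not have a spectral gap, and have dependent entries when estimated. The usual perturbation theory for network embeddings does not apply.

### 1.2 Existing results

I. Gallagher et al. prove stability of UASE [3] and study edge transformations for weighted graphs [6]. Like [1], they assume conditionally independent edges with a low-rank expectation. K. Levin [7] allows the dependent edges of a correlation network with a low-rank signal. These results concern recovery of the expected network's latent positions. They do not say which changes in the data distribution reach the embedding.

With infinitely many features from a universal kernel, L. Santoro et al. [8] show that covariance embeddings separate any two distinct non-atomic distributions. A. Kaleche [9] bounds from below the order of moments needed to see a fine change. Means of finitely many random features are studied in compressive learning [10][11]. A. Hinrichs et al. [12] show that $n$ Gaussian linear measurements are as good, in order, as the best $n$ linear measurements on sufficiently smooth Sobolev classes. For drift, the benchmark for $n$ measurements is $n^{-1/d}$. Our result improves on it by the factor $D^{-1/d}$, using the same $n$ features.

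In signal processing it is known that a covariance matrix can identify about $n^2$ unknowns, using designed sensor arrays [13] or, up to logarithms, finitely many independent random signatures [14]. Our setting has a continuum of strongly correlated signatures and a data-dependent truncation. We borrow the idea of pairing coarse and fine measurements from [13]. The proof also uses ideas from Kashin's decomposition [15], Bony's paraproduct [16], sampling inequalities [17] and nonlinear widths [18].

## 2. Framing the Problem

### 2.1 Covariance networks

An observation in window $t$ is $\mathbf f(Z)=(f_1(Z),\dots,f_n(Z))$, where the unobserved point $Z$ has distribution $\mu_t$ on a manifold $M$. We measure drift by the Wasserstein distance

$$W_1(\mu,\nu)=\sup\Big\{\int g\,d(\mu-\nu):\operatorname{Lip}(g)\le1\Big\}.$$

Put $F=n^{-1/2}\mathbf f$, and let $\mathbf\Sigma(\mu)$ be the covariance matrix of $F(Z)$ when $Z\sim\mu$. The network of window $t$ is any $n\times n$ matrix $\mathbf A^{(t)}$ with

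$$\|n^{-1}\mathbf A^{(t)}-\mathbf\Sigma(\mu_t)\|\le\eta$$

in spectral norm. Exact covariances have $\eta=0$. Sampling error, measurement noise and removal of the diagonal all count towards $\eta$. Nothing else is assumed about the errors.

### 2.2 Unfolded Adjacency Spectral Embedding

Form the unfolding $\mathbf A=[\mathbf A^{(1)}|\cdots|\mathbf A^{(T)}]$ of the first $T\ge1$ windows. Let $\mathbf U\mathbf S\mathbf V^\top$ be its singular value decomposition truncated to the $D$ largest singular values, breaking ties arbitrarily and dropping zeros. The embedding of window $t$ is

$$\hat{\mathbf Y}^{(t)}=\mathbf A^{(t)\top}\mathbf U\mathbf S^{-1/2}.$$

For $t\le T$ this is the $t$th block of $\mathbf V\mathbf S^{1/2}$, as in [1]. For $t>T$ the same formula embeds later windows as they arrive. The root mean square movement of the features between two windows is

$$\delta_{tt'}=n^{-1/2}\|\hat{\mathbf Y}^{(t)}-\hat{\mathbf Y}^{(t')}\|_F .$$

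## 3. Toy Model

Let $M$ be the unit circle.

### 3.1 Features that waste the network

For even $n$, take the features $\cos jz$ and $\sin jz$ with $1\le j\le n/2$. Their products have frequency at most $n$. The densities $1\pm\frac12\cos((n+1)z)$ therefore have identical covariance networks, although their Wasserstein distance has order $1/n$.

### 3.2 Features that use all of it

Cut the circle into $D$ equal arcs and each arc into $n$ equal pieces. Let $D$ coarse features indicate the arc containing $Z$, and let $n$ fine features indicate its position within that arc. A coarse feature times a fine feature indicates a single piece. Their $D\times n$ table of joint moments is thus a histogram with $nD$ bins, which determines the distribution to within $2\pi/(nD)$.

### 3.3 From the circle to the general case

Smooth random features are dominated by low frequencies, so they resemble the first example. We show that they nevertheless behave like the second. Combinations of the leading singular directions act as coarse features, selecting one of about $D$ regions. Within each region, combinations of all the features resolve about $n$ details. The main task is to control the error that these combinations produce outside their regions.

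## 4. Theory

### 4.1 Smooth latent manifold model

Let $M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$. Densities are taken with respect to its normalised volume. Fix

$$s>\max(1,d/2),\qquad \tau=s+d/2.$$

Write $\|g\|_\beta=\|(1-\Delta_M)^{\beta/2}g\|_{L^2}$ for the norm of the Sobolev space $H^\beta$, so that $\|\cdot\|_0$ is the $L^2$ norm. For a finite signed measure $z$, write $z(g)=\int g\,dz$, and let $\|z\|_{-\tau}$ be its norm as a functional on $H^\tau$.

**Definition 1** (Features of Matérn type). *The features $f_1,\dots,f_n$ are independent random continuous functions on $M$ such that, for a constant $L$ and every finite signed measure $z$,*

$$\mathbb E\,z(f_i)^2\ge L^{-1}\|z\|_{-\tau}^2,\qquad \mathbb E\,e^{z(f_i)}\le e^{L\|z\|_{-\tau}^2/2}.$$

The main example is the Gaussian Matérn field of smoothness $s$, whose covariance operator is $(1-\Delta_M)^{-\tau}$. The features need not be Gaussian, stationary or identically distributed. They are drawn once and shared by all windows.

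### 4.2 Regularity conditions

**Definition 2** (Spread distributions). *The class $\mathcal P_D$ consists of the probability measures $\mu$ on $M$ with*

$$L^{-1}r^d\le\mu(B(x,r))\le Lr^d\quad\text{for all }x\in M\text{ and }D^{-1/d}\le r\le1 .$$

Nothing is required below the scale $D^{-1/d}$, so these measures may be discrete. We take $L$ large enough that every $\mathcal P_D$ contains the class $\mathcal P_*$ of measures with smooth densities between $1/2$ and $3/2$.

The positive constants $c,C,D_0$ depend only on $M,s,L,T$, and $c,C$ may change from line to line. Theorems 3, 4 and 6(ii) hold on a single event $\mathcal E$, determined by the features, with

$$\mathbb P(\mathcal E)\ge1-Ce^{-cn}.$$

In particular, the drift may be chosen by an adversary who knows the features.

### 4.3 A converse to stability

**Theorem 3** (Movement controls drift). *On $\mathcal E$, let $D_0\le D\le n$, let every $\mu_t$ belong to $\mathcal P_D$, and let the networks have error at most $\eta$. Then, for all windows $t,t'$,*

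$$W_1(\mu_t,\mu_{t'})\le C\Big[(nD)^{-1/d}+(\delta_{tt'}+\eta)^{2/(3\tau)}\Big].$$

*If $t,t'\le T$, then also $\delta_{tt'}^2\le C\,[W_1(\mu_t,\mu_{t'})+D\eta]$.*

UASE achieves this without knowing $M$, $d$, $s$ or the functions $f_i$. Taking $T=1$ shows that a map fitted to one reference window serves for any number of later windows.

For bounded densities, the drifts that can be missed are those that oscillate very quickly.

**Theorem 4** (Exact detection). *In the setting of Theorem 3, let $\eta=0$. Suppose that $\mu_t$ and $\mu_{t'}$ have densities between $1/L$ and $L$, with difference $h$. If $\delta_{tt'}=0$, then*

$$\|h\|_{-1}\le C(nD)^{-1/d}\|h\|_0 .$$

*Consequently:*

*(i) if $h\neq0$ lies in the span of the first $\lfloor cnD\rfloor$ non-constant Laplace eigenfunctions, then the embedding moves;*

*(ii) if $\delta_{tt'}=0$ and $h\in H^\beta$ with $\beta>0$, then $\|h\|_0\le C^\beta(nD)^{-\beta/d}\|h\|_\beta$.*

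Here $\|h\|_0$ is comparable to the Hellinger distance between the windows. Theorem 3 also applies to the procedure of [1], which uses sample covariances with the diagonal removed.

**Corollary 5** (Noisy samples). *Let $D=D_0$ and fix $\mu_1,\dots,\mu_T\in\mathcal P_D$. Given the features, let each window contain $m$ independent copies of $\mathbf f(Z)+\mathbf e$. Assume that $\mathbf e$ is independent of $(\mathbf f,Z)$ and has uncorrelated coordinates with fourth moments at most $L$. Let $\mathbf A^{(t)}$ be the sample covariance matrix with its diagonal set to zero.*

*For all $\varepsilon,\gamma>0$ there are $\delta_*,m_0,n_0$, depending only on $\varepsilon,\gamma,M,s,L,T$, with the following property. If $m\ge m_0$ and $n\ge n_0$, then with probability at least $1-\gamma$ the rule $\delta_{tt'}>\delta_*$ flags every pair $t,t'\le T$ with $W_1(\mu_t,\mu_{t'})\ge\varepsilon$, and no such pair with $\mu_t=\mu_{t'}$.*

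### 4.4 Lower bounds

**Theorem 6** (The scale is sharp).

*(i) Let $N\ge1$ and let $\Phi:\mathcal P_*\to\mathbb R^N$ be continuous in total variation. There are $\mu,\nu\in\mathcal P_*$ with $\Phi(\mu)=\Phi(\nu)$ and $W_1(\mu,\nu)\ge cN^{-1/d}$.*

*(ii) On $\mathcal E$, let $T\ge2$, $D_0\le D\le n$ and $\eta=0$. There are $\mu_1,\dots,\mu_T\in\mathcal P_*$ with $\delta_{12}=0$ and $W_1(\mu_1,\mu_2)\ge c(nD)^{-1/d}$.*

Part (i) is the standard Borsuk–Ulam argument for widths [18]. Together with Theorem 3 at $\eta=0$, it gives three comparisons.

- A fixed number of continuous statistics per feature misses some drift of order $n^{-1/d}$.
- Any continuous embedding of a window as $n$ points in $\mathbb R^D$ misses some drift of order $(nD)^{-1/d}$. The fitted UASE map attains this order.
- Any network with continuous real edge weights misses some drift of order $n^{-2/d}$, however it is then transformed or embedded. Covariance attains this order.

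The proofs are in the appendix.

## 5. Conclusion

For smooth features of Matérn type and spread latent distributions, UASE of exact covariance networks has resolution of order $(nD)^{-1/d}$ for $D_0\le D\le n$. This supplies a converse to stability and quantifies what is gained by increasing the embedding dimension.

The sharp scale is a noise-free limit. With noisy or hollow networks the second term in Theorem 3 may dominate, and we do not claim that its exponent is optimal. Other edge weights may therefore still be preferable at a given sample size. The constant $D_0$ may exceed the two dimensions of a plot. We have not treated rougher features, distributions concentrated on small parts of the manifold, or changes in the feature functions themselves.

## 6. Appendix

We approximate each test function by a quadratic form in the features whose matrix has its columns in the range of $\mathbf U$. The change in the integral of such a form is controlled by the movement of the embedding.

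### 6.1 Important inequalities and notation

We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ when the inequality holds both ways. The Euclidean or $\ell^2$ norm of a vector is $|\cdot|$. For integers $a\ge0$, set

$$\|g\|_{\tau,a}^2=\|g\|_\tau^2+2^{2a\tau}\|g\|_0^2 .$$

**Atoms.** Fix an integer $q>\tau+1$. A *system of atoms* is a family of functions $\varphi_\lambda$, each with a level $|\lambda|\in\{0,1,\dots\}$, such that:

- $\varphi_\lambda$ is supported in a ball $B_\lambda$ of radius $O(2^{-|\lambda|})$;
- $|\nabla^j\varphi_\lambda|\lesssim2^{|\lambda|(j-s)}$ for $0\le j\le q$;
- a ball of radius $r$ meets $O((1+2^kr)^d)$ of the balls of level $k$.

A single-level sum $g=\sum_{|\lambda|=k}x_\lambda\varphi_\lambda$ then satisfies

$$\|g\|_\infty\lesssim2^{-ks}\max_\lambda|x_\lambda|,\qquad\|g\|_0\lesssim2^{-k\tau}|x|,\qquad\|g\|_q\lesssim2^{k(q-\tau)}|x|.\tag{1}$$

Since $H^\tau$ is the real interpolation space $(L^2,H^q)_{\tau/q,2}$, these bounds give

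$$\Big\|\sum_{|\lambda|\ge a}x_\lambda\varphi_\lambda\Big\|_{\tau,a}\lesssim|x|.\tag{2}$$

**Wavelets.** Choose finitely many charts $\kappa_i$ and smooth functions $\vartheta_i$, compactly supported in their domains, with $\sum_i\vartheta_i^2=1$. Take compactly supported orthonormal $C^q$ wavelets on $\mathbb R^d$ [19]. In the *expansion from level $a$*, level $a$ consists of the scaling functions at scale $2^{-a}$, and level $k>a$ consists of the wavelets at scale $2^{-(k-1)}$.

For each such function $v$ of level $k$ whose support meets $\kappa_i(\operatorname{supp}\vartheta_i)$, put $\lambda=(i,v)$ and

$$\varphi_\lambda=2^{-k\tau}\vartheta_i\,(v\circ\kappa_i),\qquad \xi_\lambda(g)=2^{k\tau}\int_{\mathbb R^d}v\cdot\big((\vartheta_ig)\circ\kappa_i^{-1}\big).$$

The $\varphi_\lambda$ form a system of atoms, and the $\xi_\lambda$ are finite signed measures. Every continuous $g$ equals $\sum_{|\lambda|\ge a}\xi_\lambda(g)\varphi_\lambda$, with uniform convergence when summed by levels. The levels above $a$ coincide with those of the expansion from level $0$. Orthonormality and the wavelet characterisation of Sobolev spaces [19] give

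$$\sum_{|\lambda|=a}\xi_\lambda(g)^2\lesssim2^{2a\tau}\|g\|_0^2,\qquad\sum_{|\lambda|>a}\xi_\lambda(g)^2\lesssim\|g\|_\tau^2.\tag{3}$$

Let $\Pi_kg$ be the sum of levels $0,\dots,k$ in the expansion from level $0$. The standard wavelet approximation bounds are

$$\|\Pi_kg\|_\tau\lesssim2^{k(\tau-1)}\|g\|_1,\quad\|g-\Pi_kg\|_0\lesssim2^{-k}\|g\|_1,\quad\|g-\Pi_kg\|_\infty\lesssim2^{-k}(\|g\|_\infty+\operatorname{Lip}g).\tag{4}$$

**Lemma 7** (Thresholding). *Let $(y_\zeta)$ be a countable family of random variables with $\mathbb Ee^{\sum x_\zeta y_\zeta}\le e^{|x|^2/2}$ for all finitely supported $x$. For any numbers $\omega_\zeta\ge0$,*

$$\mathbb E\exp\Big(\frac14\sum_\zeta(|y_\zeta|-\omega_\zeta)_+^2\Big)\le\exp\Big(\sqrt2\sum_\zeta e^{-\omega_\zeta^2/4}\Big).$$

*Proof.* By monotone convergence we may take the family finite. For a subset $I$, average the hypothesis over independent $x_\zeta\sim N(0,1/2)$, $\zeta\in I$. This gives $\mathbb E\exp(\sum_Iy_\zeta^2/4)\le2^{|I|/2}$. Now use

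$$e^{(|y|-\omega)_+^2/4}\le1+e^{-\omega^2/4}e^{y^2/4}$$

and expand the product over $\zeta$. Its expectation is at most $\prod_\zeta(1+\sqrt2e^{-\omega_\zeta^2/4})$. □

### 6.2 Two properties of the features

An *$l$-ball* is a ball of radius $C_12^{-l}$. We fix $C_1>12$ so large that $M$ is a $0$-ball and each wavelet ball $B_\lambda$ lies in a $|\lambda|$-ball. For an $l$-ball $B$, let $\mathcal N(B)$ be the set of indices $\zeta$ with $|\zeta|\ge l$ and $B_\zeta\cap B\ne\emptyset$. In this subsection we expand from level $0$.

Let $K$ be the largest integer with $2^{Kd}\le\varepsilon_0n$, where the constant $\varepsilon_0\le1$ is chosen below. We assume that $n$ is large enough for $K\ge0$.

**Proposition 8.** *With probability at least $1-Ce^{-cn}$, both of the following hold.*

*(i) For every $l\ge0$, every $l$-ball $B$ and every unit vector $b\in\mathbb R^n$,*

$$\sum_{\zeta\in\mathcal N(B)}\Big(|\xi_\zeta(b\cdot F)|-Cn^{-1/2}(|\zeta|-l-K)_+\Big)_+^2\lesssim1+l/n .$$

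*(ii) For every $0\le l\le K$, every $l$-ball $B$ and every $\psi\in H^\tau$, there is $b\in\mathbb R^n$ with*

$$|b|\lesssim\|\psi\|_\tau,\qquad\|b\cdot F-\psi\|_\infty\lesssim2^{-K\tau}\|\psi\|_\tau,\qquad\sup_B|b\cdot F-\psi|\lesssim2^{-ls-K\tau}\|\psi\|_\tau .$$

*Proof.* Every $l$-ball lies in one of $O(2^{ld})$ fixed balls of twice the radius, so it suffices to treat those. For finitely supported $x$, put $z_x=\sum x_\zeta\xi_\zeta$. By (3), $\|z_x\|_{-\tau}\lesssim|x|$.

(i) Fix $b$. By independence and Definition 1, the variables $y_\zeta=\sqrt n\,\xi_\zeta(b\cdot F)/C$ satisfy the hypothesis of Lemma 7. Take

$$\omega_\zeta=2\sqrt{d+1}\,(|\zeta|-l-K)_+ .$$

There are $O(2^{jd})$ indices of level $l+j$ in $\mathcal N(B)$, so $\sum e^{-\omega_\zeta^2/4}\lesssim2^{Kd}\le n$. By Markov's inequality,

$$\sum_{\zeta\in\mathcal N(B)}(|y_\zeta|-\omega_\zeta)_+^2\le C(n+l)$$

except with probability $e^{-3n-(d+1)l}$.

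Take a union bound over $l$, over the balls, and over a $1/2$-net of the unit sphere with at most $5^n$ points. The displayed sum is convex in $b$, and the convex hull of the net contains the ball of radius $1/2$. This proves (i), with constants independent of $\varepsilon_0$.

(ii) Let $w_\zeta=(|\zeta|-l-K)_+$ on $\mathcal N(B)$, and let $w_\zeta=(|\zeta|-K)_+$ elsewhere. Then $\sum_\zeta e^{-(d+1)w_\zeta}\le C\varepsilon_0n$. Put $|x|_w=n^{-1/2}\sum w_\zeta|x_\zeta|$. Applying (i) to $B$ and to $M$ gives

$$|z_x(F)|\lesssim|x|+|x|_w.\tag{5}$$

We claim that

$$\|z_x\|_{-\tau}\lesssim|z_x(F)|+|x|_w.\tag{6}$$

There is a constant $c_0>0$ with the following property. On any fixed space of signed measures of dimension at most $c_0n$, except with probability $2e^{-c_0n}$, every $z$ satisfies

$$|z(F)|^2\ge\|z\|_{-\tau}^2/(2L).\tag{7}$$

To see this, apply Bernstein's inequality to $n^{-1}\sum_i(z(f_i)^2-\mathbb Ez(f_i)^2)$ on a $1/4$-net of the unit sphere, as in the proof of [20, Theorem 4.6.1].

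For a small constant $\varepsilon$, consider all index sets $I$ that contain $\{\zeta:w_\zeta=0\}$ and satisfy $\sum_Iw_\zeta\le\varepsilon n$. Each has at most $(C\varepsilon_0+\varepsilon)n$ elements. Their number is at most

$$e^{(d+1)\varepsilon n}\prod_\zeta\big(1+e^{-(d+1)w_\zeta}\big)\le e^{C(\varepsilon+\varepsilon_0)n}.$$

There are $O(n)$ balls to consider. For small $\varepsilon$ and $\varepsilon_0$, a union bound therefore gives (7) on all the spaces $\operatorname{span}\{\xi_\zeta:\zeta\in I\}$.

Suppose now that $\|z_x\|_{-\tau}=1$ and $|x|_w\le\varepsilon$. The set

$$I=\{\zeta:w_\zeta=0\text{ or }|x_\zeta|>n^{-1/2}\}$$

is one of those just counted. Write $x=x'+x''$, where $x'$ is the restriction to $I$. Then $|x''|^2\le|x|_w\le\varepsilon$, so (5) gives $\|z_{x''}\|_{-\tau}+|z_{x''}(F)|\le C\sqrt\varepsilon$. Applying (7) to $z_{x'}$ yields

$$1\le\sqrt{2L}\,|z_x(F)|+C\sqrt\varepsilon .$$

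For small $\varepsilon$, homogeneity proves (6).

By (6), the linear functional

$$\big(z_x(F),(n^{-1/2}w_\zeta x_\zeta)_\zeta\big)\longmapsto z_x(\psi)$$

is well defined on a subspace of $\mathbb R^n\oplus\ell^1$ and has norm $O(\|\psi\|_\tau)$. Extend it by the Hahn–Banach theorem and evaluate at coordinate vectors $x$. This gives $b$ with

$$|b|\lesssim\|\psi\|_\tau,\qquad|\xi_\zeta(b\cdot F-\psi)|\lesssim n^{-1/2}w_\zeta\|\psi\|_\tau\quad\text{for all }\zeta.$$

Sum the expansion of $b\cdot F-\psi$, using (1) and $n^{-1/2}\le2^{-Kd/2}$. Only levels above $K$ contribute, and on $B$ only levels above $l+K$ contribute. This gives both bounds. □

We let $\mathcal E$ be this event and work on it from now on. By (i) with $l=0$, the level-$k$ coefficients of $b\cdot F$ are $O((1+k)|b|)$. Since $s>1$, it follows that

$$\sup_M|F|+\operatorname{Lip}(F)\lesssim1.\tag{8}$$

### 6.3 Products and sampling

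Let $\mathcal H$ be the Hilbert space of functions $g=b\cdot F+\psi$, with $b\in\mathbb R^n$ and $\psi\in H^\tau$. Its squared norm $\|g\|_{\mathcal H}^2$ is the minimum of $|b|^2+\|\psi\|_\tau^2$ over such representations. For $0\le a\le K$, define another Hilbert norm by

$$\|g\|_{\mathcal H,a}^2=\|g\|_{\mathcal H}^2+2^{2a\tau}\|g\|_0^2 .$$

In this subsection we expand from level $a$. Put $\rho_j=(1+j)2^{jd/2}$. Proposition 8(i) with $l=0$, together with (3), gives

$$\Big(\sum_{|\lambda|=k}\xi_\lambda(g)^2\Big)^{1/2}\lesssim\rho_{k-a}\|g\|_{\mathcal H,a}\qquad(k\ge a).\tag{9}$$

For $k>a$, the norm on the right can be replaced by $\|g\|_{\mathcal H}$.

Similarly, let $B$ be a $k$-ball with $k\ge a$. By Proposition 8(i) and (3), we can write $\xi_\zeta(g)=y'_\zeta+y''_\zeta$ for $\zeta\in\mathcal N(B)$, where

$$|y'|\lesssim(1+k-a)\|g\|_{\mathcal H,a},\qquad|y''_\zeta|\lesssim2^{-Kd/2}(|\zeta|-k-K)_+\|g\|_{\mathcal H,a}.\tag{10}$$

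Here we used $a\le n$, and any coefficients of level $a$ are put into $y'$.

The next lemma combines the two scales $2^{-a}$ and $2^{-K}$.

**Lemma 9** (Products). *Let $0\le a\le K$, and let $\pi\in\mathcal P_D$ with $2^{ad}\le D$. Suppose that finitely many $g_j,g'_j\in\mathcal H$ satisfy*

$$\Big\|\sum_jx_jg_j\Big\|_{\mathcal H,a}\le|x|\ \text{ for all }x,\qquad\sum_j\|g_j'\|_{\mathcal H,a}^2\le1 .$$

*Then $\sum_jg_jg_j'=\psi+\theta$, where*

$$\|\psi\|_{\tau,a}\lesssim2^{-as},\qquad\|\theta\|_{L^2(\pi)}\lesssim2^{-as}\,2^{-(a+K)\tau}.$$

*Proof.* Put $u_\lambda=\sum_j\xi_\lambda(g_j)g'_j$ and $u'_\lambda=\sum_j\xi_\lambda(g'_j)g_j$. Expanding both factors and grouping by the coarser level gives

$$\sum_jg_jg_j'=\sum_\lambda\sum_{|\zeta|\ge|\lambda|}\xi_\zeta(u_\lambda)\varphi_\lambda\varphi_\zeta+\sum_\lambda\sum_{|\zeta|>|\lambda|}\xi_\zeta(u'_\lambda)\varphi_\lambda\varphi_\zeta .$$

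The rearrangement is valid because, by (1), (9) and $s>d/2$, the supremum norms of the levels are summable.

By (9), the matrix $(\xi_\lambda(g_j))_{|\lambda|=k,\,j}$ has operator norm $O(\rho_{k-a})$, and the matrix $(\xi_\lambda(g'_j))_{|\lambda|=k,\,j}$ has Frobenius norm $O(\rho_{k-a})$. Hence

$$\sum_{|\lambda|=k}\big(\|u_\lambda\|_{\mathcal H,a}^2+\|u'_\lambda\|_{\mathcal H,a}^2\big)\lesssim\rho_{k-a}^2.\tag{11}$$

The two double sums are now treated in the same way, so consider the first. Fix $k\ge a$. For each $\lambda$ of level $k$, split the coefficients of $u_\lambda$ by (10), using a $k$-ball that contains $B_\lambda$. Let $\psi_k$ and $\theta_k$ be the total contributions of the $y'$ and $y''$ terms.

The functions $2^{ks}\varphi_\lambda\varphi_\zeta$ are atoms of level $|\zeta|$, and each $\zeta$ occurs with boundedly many $\lambda$. They therefore form a system of atoms. By (2), (10) and (11),

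$$\|\psi_k\|_{\tau,a}\lesssim2^{-ks}(1+k-a)\rho_{k-a}.$$

The $y''$ terms have $|\zeta|>k+K$. Summing over these levels gives

$$|\theta_k|\lesssim2^{-2ks-K\tau}\sum_{|\lambda|=k}\|u_\lambda\|_{\mathcal H,a}\mathbf 1_{B_\lambda}.$$

These balls have bounded overlap and satisfy $\pi(B_\lambda)\lesssim2^{-ad}$. Thus

$$\|\theta_k\|_{L^2(\pi)}\lesssim2^{-2ks-K\tau-ad/2}\rho_{k-a}.$$

Since $s>d/2$, summing over $k\ge a$ proves the lemma. □

**Lemma 10** (Sampling). *There is a constant $\varepsilon_1>0$ with the following property. If $0\le a\le K$, $D^{-1/d}\le\varepsilon_12^{-a}$ and $\mu\in\mathcal P_D$, then every $g\in\mathcal H$ satisfies*

$$\|g\|_{\mathcal H}+2^{a\tau}\|g\|_{L^2(\mu)}\asymp\|g\|_{\mathcal H,a}.$$

*Proof.* Let $r=\varepsilon_12^{-a}$. The Voronoi cells $V$ of a maximal $2r$-separated set have diameter at most $4r$, and both their volume and their $\mu$-measure are comparable to $r^d$. Define

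$$\operatorname{osc}(g)^2=r^d\sum_V\Big(\sup_Vg-\inf_Vg\Big)^2 .$$

Comparing values within each cell gives

$$\|g\|_0\lesssim\|g\|_{L^2(\mu)}+\operatorname{osc}(g),\qquad\|g\|_{L^2(\mu)}\lesssim\|g\|_0+\operatorname{osc}(g).$$

Normalise $\|g\|_{\mathcal H,a}=1$, and let $g_k$ be the part of level $k=a+j$. If $2^{-k}\ge r$, the derivative bound for atoms and (9) give

$$\operatorname{osc}(g_k)\lesssim r2^k2^{-k\tau}\rho_j=2^{-a\tau}\varepsilon_1(1+j)2^{-j(s-1)}.$$

Otherwise each atom meets boundedly many cells, and

$$\operatorname{osc}(g_k)\lesssim r^{d/2}2^{-ks}\rho_j=2^{-a\tau}\varepsilon_1^{d/2}(1+j)2^{-j(s-d/2)}.$$

Therefore $2^{a\tau}\operatorname{osc}(g)\le C\varepsilon_1^{1/2}$. None of the constants above depends on $\varepsilon_1$, so for small $\varepsilon_1$ this term can be absorbed. □

### 6.4 Approximation by quadratic forms

Let $N_a\lesssim2^{ad}$ be the number of scaling functions at level $a$. Let $a_D$ be the largest integer with $2^{a_Dd}\le\varepsilon_2D$. We choose the constant $\varepsilon_2$ so small that, whenever $D\le n$ and $0\le a\le a_D$,

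$$a<K,\qquad TN_a\le D,\qquad D^{-1/d}\le\varepsilon_12^{-a}.$$

Note that $2^{-(a_D+K)}\asymp(nD)^{-1/d}$.

Throughout this subsection, $\mu_1,\dots,\mu_T,\pi\in\mathcal P_D$. Put $\mathbf P=\mathbf U\mathbf U^\top$ and $\bar F=F-\pi(F)$. For an $n\times n$ matrix $\mathbf G$, define the function

$$Q_{\mathbf G}=\bar F^\top\mathbf G\bar F.$$

By (8), $\|b\cdot\bar F\|_{\mathcal H}\lesssim|b|$. We first show that the leading singular directions supply the coarse features.

**Lemma 11** (Coarse features). *Let $0\le a\le a_D$ and $\eta\le2^{-2a\tau}$. There is a linear map $\alpha$ from $\{\chi\in H^\tau:\pi(\chi)=0\}$ to the range of $\mathbf P$ such that*

$$|\alpha(\chi)|+\|\alpha(\chi)\cdot\bar F-\chi\|_{\mathcal H,a}\lesssim\|\chi\|_\tau .$$

*Proof.* Suppose that the $N_a$ scaling coefficients of $b\cdot F$ at level $a$ vanish. By (1) and (9),

$$\|b\cdot F\|_0\lesssim\sum_{k>a}2^{-k\tau}\rho_{k-a}|b|\lesssim2^{-a\tau}|b|.$$

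Lemma 10 gives the same bound in $L^2(\mu)$ for every $\mu\in\mathcal P_D$. Writing $\sigma_j$ for the $j$th largest singular value, the min–max principle yields

$$\sigma_{N_a+1}(\mathbf\Sigma(\mu))\lesssim2^{-2a\tau}.\tag{12}$$

Thus $\mathbf A/n$ is within $O(2^{-2a\tau})$ in spectral norm of a matrix of rank at most $TN_a\le D$. Since $\|(\mathbf I-\mathbf P)\mathbf A\|=\sigma_{D+1}(\mathbf A)$, we obtain

$$\|(\mathbf I-\mathbf P)\mathbf\Sigma(\mu_1)\|\lesssim2^{-2a\tau}.\tag{13}$$

Let $\|\chi\|_\tau=1$ and $\pi(\chi)=0$. Proposition 8(ii) gives $b$ with $|b|\lesssim1$ and $\|b\cdot\bar F-\chi\|_\infty\lesssim2^{-K\tau}$. In particular, $\|b\cdot\bar F-\chi\|_{\mathcal H,a}\lesssim1$.

Put $b'=(\mathbf I-\mathbf P)b$ and $g=b'\cdot(F-\mu_1(F))$. By (13), $\|g\|_{L^2(\mu_1)}\lesssim2^{-a\tau}$. Lemma 10 for $\mu_1$ gives $\|g\|_{\mathcal H,a}\lesssim1$, and Lemma 10 for $\pi$ then gives $|\pi(g)|\lesssim2^{-a\tau}$. Hence $b'\cdot\bar F=g-\pi(g)$ is bounded in $\|\cdot\|_{\mathcal H,a}$, and $\mathbf Pb$ satisfies the required inequality.

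Finally, define $\alpha(\chi)$ as the minimiser of $|v|^2+\|v\cdot\bar F-\chi\|_{\mathcal H,a}^2$ over $v$ in the range of $\mathbf P$. It is linear in $\chi$ and does at least as well as $\mathbf Pb$. □

**Lemma 12** (Centred factorisation). *There is a constant $l_0\ge0$ with the following property. For $l_0\le l\le a\le a_D$, there are $O(2^{ld})$ functions $\chi_j$, each supported in an $l$-ball and with $\pi(\chi_j)=0$, such that the $2^{-ls}\chi_j$ form a system of atoms of level $l$. Every $\psi\in H^\tau$ can be written as*

$$\psi=\sum_j\chi_j\psi_j,\qquad\pi(\psi_j)=0,\qquad\sum_j\|\psi_j\|_{\tau,a}^2\lesssim\|\psi\|_{\tau,a}^2 .$$

*The constants do not depend on $l$ or $a$.*

*Proof.* Let $r=2^{-l}$. Take a smooth partition of unity $(p_j)$ subordinate to the balls $B(x_j,r)$, where the $x_j$ form a maximal $r/2$-separated set. For large $l_0$ there are points at distances $5r$ and $10r$ from each $x_j$.

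Around $x_j$ and these two points, respectively, choose smooth functions $\beta_j,\gamma_j,\gamma_j'$ with values in $[0,1]$. Each equals $1$ on the ball of radius $r$ and is supported in the ball of radius $2r$, so the three supports are disjoint. All these functions, and the $p_j$, can be chosen with $i$th derivatives $O(r^{-i})$. Set

$$\chi_j=p_j-\frac{\pi(p_j)}{\pi(\gamma_j)}\gamma_j,\qquad\psi_j=\beta_j\psi-c_j\gamma'_j,\qquad c_j=\frac{\pi(\beta_j\psi)}{\pi(\gamma_j')}.$$

Both denominators are comparable to $r^d$. Both functions have $\pi$-mean zero, and $\chi_j\psi_j=p_j\psi$. It remains to prove the norm bound.

For $i=0$ and $i=q$, the Leibniz rule and bounded overlap give

$$\sum_j\|\beta_j\psi\|_i^2\lesssim\|(2^{2l}-\Delta_M)^{i/2}\psi\|_0^2 .$$

By interpolation this also holds for $i=\tau$. Since $l\le a$, it follows that $\sum_j\|\beta_j\psi\|_{\tau,a}^2\lesssim\|\psi\|_{\tau,a}^2$.

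By the Cauchy–Schwarz inequality and Lemma 10,

$$\sum_jc_j^2\lesssim r^{-d}\|\psi\|_{L^2(\pi)}^2\lesssim r^{-d}2^{-2a\tau}\|\psi\|_{\tau,a}^2 .$$

As $\|\gamma'_j\|_{\tau,a}^2\lesssim r^d2^{2a\tau}$, the result follows. □

**Proposition 13.** *There is a constant $a_0\ge l_0$ with the following property. Let $a_0\le a\le a_D$ and $\eta\le2^{-2a\tau}$. For every $\psi\in H^\tau$ there is a matrix $\mathbf G=\mathbf P\mathbf G$ of rank $O(2^{ad})$ with*

$$\|\mathbf G\|_F\lesssim2^{as}\|\psi\|_{\tau,a},\qquad\|\psi-Q_{\mathbf G}\|_{L^2(\pi)}\lesssim2^{-(a+K)\tau}\|\psi\|_{\tau,a}.$$

*Proof.* Let $l=a-J$, where the positive integer $J$ is chosen below. Until then, all constants are independent of $J$. Normalise $\|\psi\|_{\tau,a}=1$ and apply Lemma 12.

Put $\alpha_j=\alpha(\chi_j)$ and $e_j=\alpha_j\cdot\bar F-\chi_j$. By (2) and the linearity in Lemma 11,

$$\Big|\sum_jx_j\alpha_j\Big|+\Big\|\sum_jx_je_j\Big\|_{\mathcal H,a}\lesssim2^{ls}|x|.\tag{14}$$

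Apply Proposition 8(ii) to $\psi_j$ and an $l$-ball containing the support of $\chi_j$. Call the resulting vector $b_j$, and put $r_j=b_j\cdot F-\psi_j$. Since $\pi(\psi_j)=0$,

$$b_j\cdot\bar F=\psi_j+r_j-\pi(r_j).$$

We have $\|r_j\|_\infty\lesssim2^{-K\tau}\|\psi_j\|_\tau$ and $a\le K$. Therefore

$$\sum_j\big(|b_j|^2+\|b_j\cdot\bar F\|_{\mathcal H,a}^2\big)\lesssim1.\tag{15}$$

The matrix $\mathbf G_1=\sum_j\alpha_jb_j^\top$ has $\|\mathbf G_1\|_F\lesssim2^{ls}$ by (14) and (15), and

$$Q_{\mathbf G_1}-\psi=\sum_j\chi_jr_j-\sum_j\pi(r_j)\chi_j+\sum_je_j\,(b_j\cdot\bar F).$$

We bound the three sums in turn.

- The supports of the $\chi_j$ have bounded overlap and $\pi$-measure $O(2^{-ld})$. By the local bound in Proposition 8(ii), the first sum has $L^2(\pi)$ norm $O(2^{-ld/2}2^{-ls-K\tau})=O(2^{-(l+K)\tau})$.
- By (1) and (2), $\|\sum x_j\chi_j\|_{\tau,a}\lesssim2^{a\tau-ld/2}|x|$. The vector $(\pi(r_j))_j$ has norm $O(2^{-K\tau})$, so the second sum is $O(2^{-ld/2})$ in $\|\cdot\|_{\tau,a}$.
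- By (14), (15) and Lemma 9, the third sum splits into a part that is $O(2^{-Js})$ in $\|\cdot\|_{\tau,a}$ and a part that is $O(2^{-(a+K)\tau})$ in $L^2(\pi)$.

Altogether, $\psi=Q_{\mathbf G_1}+\psi'+\theta$, where

$$\|\psi'\|_{\tau,a}\le C\big(2^{-Js}+2^{-(a-J)d/2}\big),\qquad\|\theta\|_{L^2(\pi)}\le C2^{J\tau}2^{-(a+K)\tau}.$$

Choose $J$, and then $a_0\ge J+l_0$, so that the first bound is at most $1/2$. Repeat the construction with $\psi'$ in place of $\psi$, keeping the same $\chi_j$, and continue. The matrices and the errors $\theta$ are bounded by geometric series, and the remainders tend to zero uniformly. Every matrix has its columns in the span of the $\alpha_j$, so the sum has the required range and rank. □

We now fix $D_0$ so that $a_D\ge a_0$ whenever $D\ge D_0$. The norm $\|\cdot\|_{\tau,a}$ is large on slowly varying functions, so these need one preliminary step.

**Proposition 14.** *Let $a_0\le a\le a_D$, $\eta\le2^{-2a\tau}$ and $2a\le k\le a+K$. For every $g$ with $\|g\|_1\le1$, there is a matrix $\mathbf G=\mathbf P\mathbf G$ of rank $O(2^{ad})$ with*

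$$\|\mathbf G\|_F\lesssim2^{as+k(\tau-1)},\qquad\|\Pi_kg-Q_{\mathbf G}\|_{L^2(\pi)}\lesssim2^{-k}.$$

*Proof.* Apply Lemma 12 to $\Pi_ag$, with both levels in that lemma equal to $l_0$. By (4), this gives $\Pi_ag=\sum_j\chi_j\psi_j$ with boundedly many terms, where $\|\chi_j\|_\tau\lesssim1$ and $\|\psi_j\|_\tau\lesssim2^{a(\tau-1)}$.

Take $\alpha$ from Lemma 11 at level $a$. Put $e(\chi)=\alpha(\chi)\cdot\bar F-\chi$ and $\mathbf G_0=\sum_j\alpha(\chi_j)\alpha(\psi_j)^\top$. Then $\mathbf G_0$ has bounded rank, $\|\mathbf G_0\|_F\lesssim2^{a(\tau-1)}$, and

$$Q_{\mathbf G_0}-\Pi_ag=\sum_j\Big[e(\chi_j)\,\big(\alpha(\psi_j)\cdot\bar F\big)+e(\psi_j)\,\chi_j\Big].$$

In each product, Lemma 11 bounds the first factor in $\|\cdot\|_{\mathcal H,a}$. For the second factor we use $\|\cdot\|_{\mathcal H,a}\lesssim2^{a\tau}\|\cdot\|_{\mathcal H}$. The product of the two norms is $O(2^{a\tau+a(\tau-1)})$.

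Since $\tau-s=d/2\le\tau-1$ and $2a\le k$, Lemma 9 gives $Q_{\mathbf G_0}-\Pi_ag=\psi'+\theta$, with

$$\|\psi'\|_{\tau,a}\lesssim2^{k(\tau-1)},\qquad\|\theta\|_{L^2(\pi)}\lesssim2^{k(\tau-1)-(a+K)\tau}\le2^{-k}.$$

By (4), we also have $\|\Pi_kg-\Pi_ag\|_{\tau,a}\lesssim2^{k(\tau-1)}$. Apply Proposition 13 to $\Pi_kg-\Pi_ag-\psi'$, and add $\mathbf G_0$ to the resulting matrix. □

### 6.5 Proof of Theorem 3

Write $\mu=\mu_t$, $\nu=\mu_{t'}$, $\delta=\delta_{tt'}$ and $\mathbf B=\mathbf A^{(t)}-\mathbf A^{(t')}$. Take $\pi=(\mu+\nu)/2$, which belongs to $\mathcal P_D$. Since $\mu(\bar F)=-\nu(\bar F)$, the terms involving the means cancel, giving

$$\int\bar F\bar F^\top d(\mu-\nu)=\mathbf\Sigma(\mu)-\mathbf\Sigma(\nu).\tag{16}$$

Let $k$ be the largest integer at most $a_D+K$ with $2^{3k\tau/2}(\delta+\eta)\le1$. If $k<2a_0$, then $\delta+\eta\gtrsim1$, and the first claim follows from $W_1\le\operatorname{diam}M$. Otherwise put $a=\min(\lfloor k/2\rfloor,a_D)$. As $a_D<K$, the hypotheses of Proposition 14 hold.

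Let $g$ be $1$-Lipschitz. After subtracting a constant, $\|g\|_\infty+\|g\|_1\lesssim1$. Take $\mathbf G$ from Proposition 14. By (4) and (16),

$$\Big|\int g\,d(\mu-\nu)\Big|\lesssim2^{-k}+|\langle\mathbf G,\mathbf\Sigma(\mu)-\mathbf\Sigma(\nu)\rangle|.$$

We have $\mathbf U^\top\mathbf B=\mathbf S^{1/2}(\hat{\mathbf Y}^{(t)}-\hat{\mathbf Y}^{(t')})^\top$. Also $\|\mathbf S\|\lesssim n$, by (8) and $\eta\le1$. Hence $\|\mathbf U^\top\mathbf B\|_F\lesssim n\delta$. Using $\mathbf G=\mathbf P\mathbf G$ and the rank bound,

$$|\langle\mathbf G,\mathbf\Sigma(\mu)-\mathbf\Sigma(\nu)\rangle|\lesssim\|\mathbf G\|_F\big(\delta+2^{ad/2}\eta\big)\lesssim2^{-k}\,2^{(a+k)\tau}(\delta+\eta)\le2^{-k}.$$

Thus $W_1(\mu,\nu)\lesssim2^{-k}$. The maximality of $k$ gives the first claim.

For the second claim, let $t,t'\le T$ and $\mathbf R=(\mathbf U^\top\mathbf B\mathbf B^\top\mathbf U)^{1/2}$. We have $\mathbf B\mathbf B^\top\preceq2\mathbf A\mathbf A^\top$, so operator monotonicity of the square root gives $\mathbf R\preceq\sqrt2\,\mathbf S$. Writing $\|\cdot\|_*$ for the nuclear norm,

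$$n\delta^2=\operatorname{tr}(\mathbf S^{-1}\mathbf R^2)\le\sqrt2\operatorname{tr}\mathbf R\le\sqrt2\,n\big(\|\mathbf\Sigma(\mu)-\mathbf\Sigma(\nu)\|_*+2D\eta\big).$$

By (8), the map $\bar F\bar F^\top$ is $O(1)$-Lipschitz in nuclear norm. Hence (16) gives $\|\mathbf\Sigma(\mu)-\mathbf\Sigma(\nu)\|_*\lesssim W_1(\mu,\nu)$. □

### 6.6 Proof of Theorem 4

Keep the notation of Section 6.5, and take $a=a_D$ and $k=a_D+K$. For $\|g\|_1\le1$, take $\mathbf G$ from Proposition 14. Since $\delta=\eta=0$, (16) shows that $\int Q_{\mathbf G}h=0$. The density of $\pi$ is bounded below, so Proposition 14 and (4) give

$$\Big|\int gh\Big|\le\|g-Q_{\mathbf G}\|_0\|h\|_0\lesssim2^{-k}\|h\|_0 .$$

Taking the supremum over $g$ proves the main inequality.

On the span of the first $N$ non-constant eigenfunctions, Weyl's law gives $\|h\|_0\lesssim N^{1/d}\|h\|_{-1}$. This proves (i) for small $c$. Part (ii) follows from the interpolation inequality $\|h\|_0^{1+\beta}\le\|h\|_{-1}^\beta\|h\|_\beta$. □

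### 6.7 Proof of Corollary 5

We have $\|f_i\|_\infty\lesssim\sum_k2^{-ks}\max_{|\lambda|=k}|\xi_\lambda(f_i)|$, and the $k$th maximum has sub-Gaussian norm $O(\sqrt{1+k})$. So $\|f_i\|_\infty$ has bounded sub-Gaussian norm. It follows that

$$\mathbb E\max_i\|f_i\|_\infty^2\lesssim\log n,\qquad\mathbb E|\mathbf f(Z)+\mathbf e|^4\lesssim n^2.$$

The sample covariance matrix therefore has expected Frobenius error $O(n/\sqrt m)$, and removing diagonals does not increase this error. The population matrix with its diagonal removed differs from $n\mathbf\Sigma(\mu_t)$ by a diagonal matrix of norm at most $\max_i\|f_i\|_\infty^2$. The smallest admissible $\eta$ thus satisfies

$$\mathbb E\eta\lesssim m^{-1/2}+n^{-1}\log n .$$

With $C$ from Theorem 3, put $\delta_*=\frac13(\varepsilon/(2C))^{3\tau/2}$. Choose $m_0$ and $n_0$ so large that $C(nD_0)^{-1/d}\le\varepsilon/2$ and, by Markov's inequality, the event

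$$\mathcal E\cap\{\eta\le\delta_*,\ CD_0\eta<\delta_*^2\}$$

has probability at least $1-\gamma$. On this event, the two inequalities of Theorem 3 give the two assertions. □

### 6.8 Proof of Theorem 6

(i) Take $2N$ disjoint balls of radius $r\asymp N^{-1/d}$. In the $j$th ball, choose a smooth compactly supported function $u_j$ with

$$\int u_j=0,\qquad|u_j|\le\tfrac12,\qquad\operatorname{Lip}(u_j)\lesssim1/r,\qquad\|u_j\|_0^2\gtrsim1/N .$$

For $x$ on the sphere $S^N$, let $p_x$ be the polynomial of degree at most $N$ with coefficient vector $x$. At least $N$ of the values $p_x(1),\dots,p_x(2N)$ are non-zero. By compactness there is $\varepsilon>0$ such that, for every $x$, at least $N$ of them have modulus at least $\varepsilon$.

Let $z_j(x)$ be $p_x(j)/\varepsilon$ clipped to $[-1,1]$. Put $h_x=\sum_jz_j(x)u_j$, and let $\mu_x\in\mathcal P_*$ have density $1+h_x$. The map $x\mapsto h_x$ is continuous and odd. Using a multiple of $rh_x$ as a test function gives

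$$W_1(\mu_x,\mu_{-x})\gtrsim r\|h_x\|_0^2\gtrsim N^{-1/d}.$$

By the Borsuk–Ulam theorem, $\Phi(\mu_x)=\Phi(\mu_{-x})$ for some $x$.

(ii) Let $\pi$ be the normalised volume, and write $\mathbf\Sigma_0=\mathbf\Sigma(\pi)$ and $\sigma_j=\sigma_j(\mathbf\Sigma_0)$. By (12), $\sigma_{j+1}\lesssim j^{-2\tau/d}$ for $D_0\le j<n$.

We also have $\sigma_D\gtrsim D^{-2\tau/d}$ when $D\le cn$. Indeed, let $\chi$ lie in the span of the first $D$ non-constant eigenfunctions, so that $\|\chi\|_\tau\lesssim D^{\tau/d}\|\chi\|_0$. Let $b(\chi)$ minimise $|b|^2+2^{2K\tau}\|b\cdot\bar F-\chi\|_0^2$. This is linear in $\chi$. For small $c$, Proposition 8(ii) gives

$$|b(\chi)|\lesssim D^{\tau/d}\|\chi\|_0,\qquad\|b(\chi)\cdot\bar F-\chi\|_0\le\tfrac12\|\chi\|_0 .$$

The map is therefore injective, and $b^\top\mathbf\Sigma_0b\gtrsim D^{-2\tau/d}|b|^2$ on its $D$-dimensional image, as required.

Put $D'=\min(n,C'D)$ for a large integer constant $C'$. By these two bounds, either $D'=n$, or $\sigma_D>0$ and $\sigma_{D'+1}\le\sigma_D/2$. Let $\mathbf P_0$ project onto $D'$ leading eigenvectors of $\mathbf\Sigma_0$. For a function $h$, write $\mathbf E_h=\int h\bar F\bar F^\top$. The conditions

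$$\int hF=0,\qquad\mathbf P_0\mathbf E_h=0$$

amount to at most $n+nD'$ linear equations. The construction in (i) gives a solution $h$ such that the densities $1\pm h$ define $\mu_1,\mu_2\in\mathcal P_*$ with $W_1(\mu_1,\mu_2)\gtrsim(nD)^{-1/d}$. Set $\mu_t=\pi$ for $t>2$.

The first two networks are $n(\mathbf\Sigma_0\pm\mathbf E_h)$. If $D'=n$, they coincide and we are done. Otherwise,

$$n^{-2}\mathbf A\mathbf A^\top=T\mathbf\Sigma_0^2+2\mathbf E_h^2$$

commutes with $\mathbf P_0$. On the range of $\mathbf P_0$ it has $D$ eigenvalues that are at least $T\sigma_D^2$. Since $-\mathbf\Sigma_0/2\preceq\mathbf E_h\preceq\mathbf\Sigma_0/2$, its norm on the orthogonal complement is at most

$$(T+\tfrac12)\sigma_{D'+1}^2<T\sigma_D^2 .$$

The columns of $\mathbf U$ therefore lie in the range of $\mathbf P_0$. Hence $\mathbf E_h\mathbf U=0$, and $\delta_{12}=0$. □
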